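# Sample-Variance Stability in Games: Decidable for One Reward, Undecidable for Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-player games on finite graphs in which one player must keep the mean payoff above a given bound, and the sample variance of the rewards seen so far asymptotically below another. Without an opponent, this is equivalent to the variance-stability problem of Brázdil, Forejt, Kučera and Novotný. We show that the existence of a winning strategy is decidable for one-dimensional rewards, and undecidable for two-dimensional rewards even without a mean-payoff constraint. Decidability extends to every objective that requires a two-dimensional running average to approach a closed, upward-closed semialgebraic set.

## 1 Introduction

A controller and its environment are commonly modelled as two players moving a token in a finite graph. The states carry rewards, and the performance of a run is its *mean payoff*. This number does not distinguish a steady supply of rewards from long shortages interrupted by bursts. Brázdil, Forejt, Kučera and Novotný [7] therefore asked for controllers that are both efficient and *stable*, and proposed the variance of the reward as one measure of stability. They proved that the one-dimensional problem is in NP for graphs, where the environment is absent. They gave no algorithm for games.

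The measure is motivated in [7] as the sample variance of ever longer prefixes of a run. We take this description literally and bound the limit superior of these sample variances. The formula in [7] is slightly different, because it centres every prefix at the mean payoff of the whole run. The two versions give the same decision problem on graphs (Proposition 1). They differ in games, where the environment can keep the running mean in motion (Example 3). Our theorems about games concern the sample variance, which is what an observer computes from the data seen so far.

The difficulty is that variance is a concave function of the first two moments. A mixture of two stable behaviours can be unstable, so the controller has to steer a running average inside a non-convex region with a curved boundary.

**Our contribution** is to locate the border of decidability in terms of the dimension.

(A) For one-dimensional rewards, it is decidable whether the controller can achieve given bounds on the mean payoff and the sample variance. More generally, it is decidable whether she can force all accumulation points of a two-dimensional running average into a given closed, upward-closed semialgebraic set (Theorem 4 and Corollary 5). We do not obtain a complexity bound.

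(B) The proof rests on a structural result for these planar objectives. Winning is certified by a *barrier*, which assigns a curve to each state. We prove that, over a bounded interval, a maximal barrier consists of finitely many line segments and arcs of the boundary of the target (Theorem 12).

(C) For two-dimensional rewards the problem is undecidable, even when the mean-payoff bounds are trivial (Theorem 13). The reduction uses a variance bound to let the environment compare the running mean with a constant.

**Related work.** Trade-offs between mean payoff and variance in Markov decision processes were studied in [6]. Games with conjunctions of mean-payoff constraints are decidable [15], and so are one-dimensional mean-payoff games with interval objectives [10]. Conditions on the accumulation points of a running average were considered for automata in [1].

Velner [14] proved undecidability for Boolean combinations of lim-inf and lim-sup mean-payoff constraints. We borrow his organisation of a play into resets, simulations and challenges, together with Minsky's multiplicative encoding of counters [11]. Our objective is a conjunction of two variance bounds, so the tests and the resets need a different mechanism.

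Barriers are a state-dependent version of the B-sets of Blackwell [3], which characterise approachability in repeated games without states [12] (see also [2]). The convolutions and the local raising of a maximal solution used below come from the theory of viscosity solutions [8]. The induction on the least slope in Theorem 12 was suggested by the analysis of one-clock priced timed games [5]. There the clock moves in one direction between resets and the slopes come from a finite set. Neither holds here.

## 2 Preliminaries

A *game* is a tuple $\mathsf G=(S,(S_\Box,S_\Diamond),E)$, where $(S,E)$ is a finite directed graph without dead ends whose states are partitioned between Player $\Box$ (she) and Player $\Diamond$ (he). It is a *graph* if $S_\Diamond=\emptyset$. A *run* is an infinite path. Strategies are deterministic and may depend on the whole history. Player $\Box$ *achieves* an objective, or *wins*, in a state $s$ if she has a strategy all of whose outcomes from $s$ satisfy the objective.

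Let $\varrho:S\to\mathbb N_0^k$ be a reward function and $\lambda=s_0,s_1,\dots$ a run. Working component-wise, put
$$\mathit{mean}_n=\frac1n\sum_{i<n}\varrho(s_i),\qquad \mathit{var}_n=\frac1n\sum_{i<n}(\varrho(s_i)-\mathit{mean}_n)^2,$$
$$\mathit{mp}(\lambda)=\liminf_n \mathit{mean}_n,\qquad \mathit{sv}(\lambda)=\limsup_n \mathit{var}_n .$$
A *sample-variance objective* of dimension $k$ is a triple $(\varrho,b,c)$ with $b,c\in\mathbb Q^k$. It requires $\mathit{mp}(\lambda)\ge b$ and $\mathit{sv}(\lambda)\le c$. The variance-stability objective of [7] replaces $\mathit{sv}$ by
$$\mathit{va}(\lambda)=\limsup_n\frac1n\sum_{i<n}(\varrho(s_i)-\mathit{mp}(\lambda))^2 .$$

Semialgebraic sets and functions are given by formulas with rational coefficients. We use the decidability of the first-order theory of the reals [13]. We also use that, on a sufficiently short interval $(x_0,x_0+\varepsilon]$, a semialgebraic function is $C^2$, and both it and its second derivative have constant sign, possibly zero [4].

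**Proposition 1.** *In a graph, a sample-variance objective is achievable in exactly the same states as the corresponding variance-stability objective. For graphs, achievability is decidable in every dimension.*

*Proof.* One direction follows from $\mathit{sv}\le\mathit{va}$. Conversely, take an accumulation point of the edge frequencies of a run satisfying the sample-variance objective. It is a circulation of total mass one in a reachable strongly connected component, with mean at least $b$ and variance at most $c$. Every circulation of mass one in such a component is the limit of the edge frequencies of some run [7, Appendix C]. That run satisfies both objectives. The existence of a suitable circulation is expressible in the theory of the reals. ∎

It is convenient to prescribe the first two moments of the rewards directly. In a *labelled game*, where parallel edges are allowed, every edge carries a pair of integers $(u_i,\gamma_i)$ for each dimension $i$. Let $U_i$ and $\Gamma_i$ be the sums of these numbers over the first $n$ edges of a run. The *credit* and the *margin* in dimension $i$ are
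$$Q_i(\theta)=\Gamma_i+2\theta U_i-\theta^2n\qquad\text{and}\qquad \frac1n\max_{\theta\in\mathbb R} Q_i(\theta)=\frac{\Gamma_i}{n}+\Big(\frac{U_i}{n}\Big)^2 .$$

**Lemma 2.** *From a labelled game with an initial state one can compute a game with an initial state, a reward function $\varrho$ of the same dimension, and integers $b_0,c$ (used in every component) such that:*

- *$(\varrho,0,c)$ is achievable iff $\Box$ can ensure that every margin has non-negative limit inferior;*
- *$(\varrho,b_0,c)$ is achievable iff she can ensure this together with $\liminf U_i/n\ge0$ for all $i$.*

*Proof.* Choose integers $c$ and $H\ge1$ such that $V=c-\gamma-u^2$ lies in $[0,H^2]$ for every pair $(u,\gamma)$ in use. Let $b_0\ge H+\max|u|$.

Replace each edge by a path of $2H^2$ states. The last state belongs to the owner of the target of the edge, and leads to the paths of the edges leaving that target. Add an initial state in the same way. In a dimension labelled $(u,\gamma)$, give reward $b_0+u+H$ to $V$ states of the path, reward $b_0+u-H$ to another $V$, and reward $b_0+u$ to the rest.

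On this path, $\varrho-b_0$ has mean $u$ and second moment $c-\gamma$. Hence $n$ consecutive paths have mean $b_0+U_i/n$, and their variance is $c$ minus the margin. A bounded number of additional states does not affect the limits. ∎

**Example 3.** Consider the following one-dimensional labelled game, played in rounds. Player $\Diamond$ chooses $j\in\{1,2\}$ and repeats a loop labelled $(j,-j^2)$ as often as he likes. Then $\Box$ repeats a loop labelled $(-1,9)$ as often as she likes. All other edges are labelled $(0,4)$.

Let her answer $t$ iterations of loop $j$ by $jt$ iterations of her own. Then every round starts with $U=0$ and $\Gamma\ge4n$, and $U\ge0$ and $Q(j)\ge0$ hold throughout the round. So she achieves $(\varrho,b_0,c)$.

However, $\Diamond$ can alternate ever longer stays in his two loops. Unless she stays in her loop forever and violates the mean-payoff bound, $Q(\theta)/n$ then accumulates at both $-(\theta-1)^2$ and $-(\theta-2)^2$, for every $\theta$. Thus no fixed centre $\theta$ explains her success, and $\mathit{va}\ge c+\frac14$.

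## 3 The One-Dimensional Objectives

We solve a more general problem. A *curve objective* consists of weights $(a_s,d_s)\in\mathbb Q^2$ for $s\in S$ and a semialgebraic 1-Lipschitz function $f:\mathbb R\to\mathbb R$. The *position* $(x_n,y_n)$ of a history $s_0,\dots,s_n$ is the average weight of $s_0,\dots,s_{n-1}$. The objective requires
$$\limsup_n\,\big(y_n-f(x_n)\big)\le0 .$$
This condition does not depend on any finite prefix of the run.

**Theorem 4.** *It is decidable whether $\Box$ achieves a given curve objective in a given state of a given game.*

**Corollary 5.** *Given a game with weights in $\mathbb Q^2$, a state, and a closed, upward-closed semialgebraic set $T\subseteq\mathbb R^2$, it is decidable whether $\Box$ can force all accumulation points of the running average into $T$. In particular, achievability of one-dimensional sample-variance objectives is decidable for games.*

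*Proof.* Assume $\emptyset\ne T\ne\mathbb R^2$, and change the coordinates $(p,q)$ to $x=p-q$ and $y=-p-q$. Then $T=\{y\le f(x)\}$ for a semialgebraic $f:\mathbb R\to\mathbb R$. This function is 1-Lipschitz, because $(x,y)\in T$ implies $(x\pm t,y-t)\in T$ for $t\ge0$. So Theorem 4 applies.

For $(\varrho,b,c)$, use the weights $p=\varrho-b$ and $q=c-(\varrho-b)^2$. Their running averages satisfy $\mathit{var}_n=c-q_n-p_n^2$. The objective therefore corresponds to $T=\{p\ge0,\ q\ge-p^2\}$, which is upward closed. ∎

Section 3.1 introduces certificates for winning, Section 3.2 shows that they can be chosen finite, and Section 3.3 gives the algorithm.

### 3.1 Barriers

Fix a game and a curve objective. Let $B$ be an integer such that all weights lie in $[-B+1,B-1]^2$, and put $J=[-B,B]$. The *centre* of a simple cycle is its average weight, and $\mathcal P$ is the finite set of all centres. A *line* is an affine function $L:\mathbb R\to\mathbb R$, which we identify with its graph.

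A pair $(R,Z)$ of disjoint sets of states with $R\neq\emptyset$ is an *$L$-trap* if $\Diamond$ can fix one outgoing edge in each of his states in $R$ so that

- all remaining edges from $R$ lead to $R\cup Z$, and
- every remaining simple cycle inside $R$ has its centre strictly above $L$.

A *family* $g$ over an interval assigns to each state $s$ a function $g_s$ from that interval to $\mathbb R\cup\{-\infty\}$. It is *continuous* if there is a non-empty set $W$, its *support*, such that $g_s$ is real-valued and continuous for $s\in W$, and $g_s\equiv-\infty$ otherwise. Lipschitz conditions and numerical bounds refer to the states in $W$.

The intention is that $\Box$ keeps the position below $g_s$ whenever the play is in $s$. A leak is a place where $\Diamond$ can push it across.

**Definition 6.** Let $x_0$ be an interior point of the domain. A family $g$ *leaks* at $(x_0,y_0)$ if there are a line $L$ through this point and an $L$-trap $(R,Z)$ such that

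- (a) $g_s(x_0)<y_0$ for all $s\in Z$;
- (b) for all $s\in R$ we have $g_s(x_0)\le y_0$, and $g_s(x)\le L(x)+o(|x-x_0|)$ as $x\to x_0$;
- (c) $g_s(x_0)=y_0$ for some $s\in R$.

A *barrier* is a continuous family without leaks such that $g_s\le f$ for all $s$.

The following observation is immediate.

> **(O)** If $\hat g$ leaks at $(x_0,y_0)$ with the trap $(R,Z)$, and $g\le\hat g$ satisfies $g_s(x_0)=y_0$ for some $s\in R$, then $g$ leaks as well.

The next three statements are proved in Appendix A.

**Lemma 7.** *Let $g$ be a family over $\mathbb R$ without leaks. Let $\chi$ be a concave function on an interval $T\ni0$, with $\chi(0)=0$. If the maxima*
$$\tilde g_s(x)=\max_{t\in T}\big(g_s(x-t)+\chi(t)\big)$$
*are attained, then $\tilde g$ has no leaks.*

Leaks also have a form that survives perturbation. A *cut* of a continuous family $g$ consists of a compact subinterval $I$ of the domain, a quadratic polynomial $\varphi$, a number $\eta>0$ and a pair $(R,Z)$ such that

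- $(R,Z)$ is an $L$-trap whenever $L$ is a tangent of $\varphi+\mu$ at a point of $I$, with $0\le\mu\le\eta$;
- $g_s<\varphi$ on $I$ for $s\in Z$, and $g_s<\varphi$ at the endpoints of $I$ for $s\in R$;
- $0<\max_{s\in R}\max_I(g_s-\varphi)<\eta$.

**Lemma 8.** *A continuous family leaks iff it has a cut. Consequently, a locally uniform limit of continuous leak-free families with a common support has no leaks.*

**Proposition 9.**

1. *If there is a barrier over $J$ with support $W$, then $\Box$ wins in every state of $W$.*
2. *If $\Box$ wins in some state, then there is a 1-Lipschitz barrier over $\mathbb R$ with $|g_s|\le3B$ on $J$.*

### 3.2 The Shape of Maximal Barriers

Suppose that a 1-Lipschitz barrier over $\mathbb R$ with support $W$ exists. By Lemma 8 and the Arzelà–Ascoli theorem, the 1-Lipschitz barriers with support $W$ that lie above it form a compact set under locally uniform convergence. Let $g$ maximise $\sum_{s\in W}\int g_s(x)e^{-|x|}\,dx$ on this set. We call $g$ a *maximal barrier*. It has the following property.

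> **(M)** If a barrier $\hat g\ge g$ with support $W$ agrees with $g$ outside a bounded interval, then $\hat g=g$.

Indeed, the maxima $\max_t(\hat g_s(x-t)-|t|)$ are attained, since arguments $x-t$ outside that interval contribute at most $g_s(x)$. By Lemma 7, and because $f$ is 1-Lipschitz, these maxima form a 1-Lipschitz barrier above $\hat g$. It must equal $g$.

Call $x$ *regular* if $f$ and all $g_s$ with $s\in W$ are differentiable at $x$, and any two of these functions with the same value at $x$ have the same derivative there. Almost every $x$ is regular, because Lipschitz functions are differentiable almost everywhere and transversal crossings are isolated.

**Lemma 10.** *If $x_0$ is regular, $s\in W$ and $g_s(x_0)<f(x_0)$, then the tangent $L$ of $g_s$ at $x_0$ contains a point of $\mathcal P$.*

*Proof.* Put $y_0=g_s(x_0)$. Let $A$ and $Z_0$ be the sets of states whose functions at $x_0$ are equal to $y_0$ and less than $y_0$, respectively. As $g$ does not leak, there is no $L$-trap $(R,Z)$ with
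$$R\subseteq A\cup Z_0,\qquad R\cap A\ne\emptyset,\qquad Z\subseteq Z_0. \tag{1}$$
Suppose that $L$ misses $\mathcal P$. Then no line close to $L$ has such a trap either.

On $I=[x_0-h,x_0+h]$ consider $\psi(x)=L(x)+\eta h-2\eta(x-x_0)^2/h$. Choose first $\eta>0$ and then $h>0$ so small that

- all tangents of $\psi$ are close to $L$ in the above sense;
- at the endpoints of $I$, $\psi$ is strictly below the functions of $A$;
- on all of $I$, $\psi$ is strictly below $f$ and the functions of the states outside $A\cup Z_0$.

Obtain $\hat g$ by replacing $g_{s'}$ with $\max(g_{s'},\psi)$ on $I$, for all $s'\in A$.

Suppose that $\hat g$ leaks at $(x_1,y_1)$ with a line $L'$ and a trap $(R,Z)$. By (O), the state in condition (c) has been strictly raised at $x_1$. So it belongs to $A$, the point $x_1$ is interior to $I$, and $y_1=\psi(x_1)$. By (b), $L'$ is the tangent of $\psi$ at $x_1$. Conditions (a) and (b) now give (1), which is impossible.

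Hence $\hat g$ is a barrier. Since $\psi(x_0)>y_0$, this contradicts (M). ∎

The next lemma is a minimum principle for slopes. In a system of arcs that meets no other curve $g_s$, a small slope cannot occur unless one occurs at an end of an arc or at a contact with $f$.

**Lemma 11.** *Let $m\in\mathbb R$. For each $s\in W$, let $I_s$ be a compact interval or empty. Assume that*

1. *if $x\in I_s$ and $g_{s'}(x)=g_s(x)$, then $I_s$ and $I_{s'}$ coincide in a neighbourhood of $x$;*
2. *at both endpoints of $I_s$, the derivative $g_s'$ exists and exceeds $m$;*
3. *if $x\in I_s$ and $g_s(x)=f(x)$, then $f$ is $C^1$ near $x$ and $f'(x)>m$.*

*Then $g_s'\ge m$ at every point of $I_s$ where the derivative exists.*

*Proof.* Put $\tilde g_s(x)=\max_{0\le t\le\delta}(g_s(x-t)+mt)$ and $\delta'=(1+|m|)\delta$. The family $\tilde g$ is continuous, satisfies $g\le\tilde g\le g+\delta'$, and has no leaks by Lemma 7. Let $\hat g_s$ equal $\tilde g_s$ on $I_s$ and $g_s$ elsewhere. For small $\delta>0$ we have three facts.

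- The family $\hat g$ is continuous, since by assumption 2 we have $\tilde g_s=g_s$ at the endpoints of $I_s$.
- We have $\hat g_s\le f$. Near the compact set $\{x\in I_s: g_s(x)=f(x)\}$ this follows from $f'>m$. On the rest of $I_s$, the difference $f-g_s$ is bounded away from zero.
- If $x\in\operatorname{int}I_s\setminus\operatorname{int}I_{s'}$, then $|g_s(x)-g_{s'}(x)|>\delta'$. Indeed, by assumption 1, the two functions differ everywhere on the closure of this set.

Suppose that $\hat g$ leaks at $(x_1,y_1)$ with a trap $(R,Z)$, and let $s$ be the state in (c). By (O), we have $x_1\in\operatorname{int}I_s$ and $g_s(x_1)<y_1=\tilde g_s(x_1)\le g_s(x_1)+\delta'$.

Consider any $s'\in(R\cup Z)\cap W$. If $x_1\in\operatorname{int}I_{s'}$, then $\tilde g_{s'}=\hat g_{s'}$ near $x_1$. Otherwise, the third fact and $g_{s'}(x_1)\le y_1$ give $g_{s'}(x_1)<g_s(x_1)-\delta'$, and hence $\tilde g_{s'}(x_1)<y_1$. In both cases $\tilde g_{s'}$ satisfies (a) or (b), as required. So $\tilde g$ leaks, a contradiction.

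Thus $\hat g$ is a barrier, and $\hat g=g$ by (M). This says that $g_s(x-t)+mt\le g_s(x)$ for all $x\in I_s$ and $0\le t\le\delta$. ∎

**Theorem 12.** *For a maximal barrier $g$, the interval $J$ splits into finitely many intervals on each of which every $g_s$ with $s\in W$ is affine or equal to $f$.*

*Proof.* By compactness and the symmetry $x\mapsto-x$, it suffices to show that every $g_s$ is affine or equal to $f$ immediately to the right of any given $x_0$.

Fix a point $(x_0,y_0)$. Call $A\subseteq W$ a *bundle* if $g_s(x_0)=y_0$ for all $s\in A$ and, over some interval $(x_0,x_0+\varepsilon]$, no curve of $A$ meets a curve of $W\setminus A$. The set of all states whose curves pass through $(x_0,y_0)$ is a bundle. We prove the claim for all states of a non-empty bundle $A$ by induction on $|A|$. We decrease $\varepsilon$ finitely many times along the way.

Let $m_0$ be the limit inferior of $\min_{s\in A}g_s'(x)$ as $x\downarrow x_0$ through regular points. For $s\in A$ put
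$$u_s(t)=g_s(x_0+t)-y_0-m_0t,\qquad F(t)=f(x_0+t)-y_0-m_0t .$$
Then $u_s\le F$, $u_s(0)=0$ and $\liminf_{t\downarrow0}u_s(t)/t\ge0$. In particular, $F(0)=0$ implies $F'(0+)\ge0$. We work in these sheared coordinates. We assume that $F$ is $C^2$ on $(0,\varepsilon]$, and that $F$ and $F''$ have constant sign there.

There are $\kappa,K>0$ such that, for small $\varepsilon$ and each $s\in A$, every regular $t\in(0,\varepsilon)$ is of at least one of four kinds:

- *steep:* $u_s'\ge\kappa$;
- *slow:* $|u_s'|\le K|u_s|$;
- *radial:* $u_s'=u_s/t$;
- *contact:* $u_s=F$ and $u_s'=F'$.

Indeed, if $u_s(t)<F(t)$, then by Lemma 10 the tangent passes through one of finitely many points $(p,q)$, so $q-u_s=u_s'\cdot(p-t)$. If $p=q=0$, then $t$ is radial. If $q=0\ne p$, it is slow. If $q\ne0$, then $|u_s'|$ is bounded away from zero, and the choice of $m_0$ excludes the negative sign.

We also assume $K\varepsilon|A|<\frac12$.

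*Step 1: reduction to positive functions.* We claim that $u_s\ge\min(0,F)$ on $(0,\varepsilon)$. The function $\omega(t)=\min(0,F(t))/t$ is non-increasing and tends to $0$ as $t\downarrow0$. This is clear if $F\ge0$. If $F<0$, it holds because $F(0)=F'(0+)=0$ and $F$ is concave.

Suppose $u_s(t_1)/t_1<\omega(t_1)$, and let $(t_0,t_1]$ be the maximal interval ending at $t_1$ on which this inequality holds. There $u_s<0$ and there is no contact, so $u_s'\ge u_s/t$ almost everywhere. Thus $u_s/t$ is non-decreasing, and $u_s(t_1)/t_1\ge\omega(t_0+)\ge\omega(t_1)$. This contradiction proves the claim.

If $F\le0$ on $(0,\varepsilon]$, then all $u_s$ equal $F$ and we are done. So let $F>0$, whence $u_s\ge0$. After decreasing $\kappa$ and $\varepsilon$, one of the following holds on $(0,\varepsilon]$:

- no $u_s$ meets $F$;
- $F'\ge\kappa$;
- (*the tangent case*) $F(0)=F'(0+)=0$ and $F$ is strictly convex, so that $F'>F/t$.

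In all three cases $u_s'\ge-Ku_s$ almost everywhere, so $e^{Kt}u_s$ is non-decreasing. Hence each $u_s$ either vanishes near $0$ or is positive on $(0,\varepsilon]$. If some $u_s$ vanish near $0$, they are affine there, and the others form a smaller bundle. We may therefore assume that all $u_s$ are positive.

*Step 2: there are no slow points near $0$.* We use the fact that a locally Lipschitz function $h$ maps a measurable set $X$ to a set of measure at most $\int_X|h'|$.

Call a level $y>0$ *bad* if some $u_s$ attains it at a point of $(0,\varepsilon)$ that is irregular, or slow for $u_s$. Call it *good* otherwise. Applying the fact to $\log u_s$, we see that the logarithms of the bad levels have measure at most $K\varepsilon|A|<\log2$.

Suppose that $t^*$ is slow for $u_{s^*}$, and that $y^*=u_{s^*}(t^*)$ satisfies $2y^*<\min(\kappa\varepsilon,\min_su_s(\varepsilon))$. Choose good levels $y_1\in(y^*/2,y^*)$ and $y_2\in(y^*,2y^*)$. Wherever $u_s$ attains one of them, its derivative is at least $y_1/\varepsilon$. So each $u_s$ crosses each of the two levels exactly once.

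Put $I_s=\{t\in(0,\varepsilon):y_1\le u_s(t)\le y_2\}$ for $s\in A$, and $I_s=\emptyset$ otherwise. These intervals satisfy assumption 1 of Lemma 11, because $A$ is a bundle. Where $u_s=F$ in $I_s$, we also have $F'\ge y_1/\varepsilon$. The lemma applies with slope $y^*/(2\varepsilon)$ and yields
$$u_{s^*}'(t^*)\ge y^*/(2\varepsilon)>Ky^*,$$
a contradiction. After decreasing $\varepsilon$, there are no slow points.

*Step 3: there are no radial points near $0$.* Put $v_s=u_s/t$. At regular points we now have $u_s'\ge\min(\kappa,v_s)$, so $v_s'=(u_s'-v_s)/t\ge0$ wherever $v_s\le\kappa$. Therefore, if $v_s(t_1)<\kappa$, then $v_s$ is non-decreasing on $(0,t_1]$.

Consequently, each $v_s$ either tends to $0$ or stays bounded away from $0$ as $t\downarrow0$. By the choice of $m_0$, the first class is non-empty. Both classes are bundles, so by induction we may assume that the second is empty. Decrease $\varepsilon$ so that all $v_s$ are non-decreasing and less than $\kappa/2$ on $(0,\varepsilon]$.

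Suppose that $t^*$ is radial for $u_{s^*}$, and that $v^*=v_{s^*}(t^*)<\min_sv_s(\varepsilon)$. Choose $0<\mu<v^*/2$. In the tangent case, also require $F'-F/t\ge2\mu$ on the compact set $\{t\in(0,\varepsilon]:F(t)/t\ge v^*/2\}$.

Since $v_s'=0$ at radial points, almost every level is attained by the functions $v_s$ only at regular non-radial points. Choose two such levels with
$$v^*-\mu<v_1<v^*<v_2<\min_s v_s(\varepsilon).$$
Each $v_s$ attains each of them exactly once. Put $I_s=\{t\in(0,\varepsilon):v_1\le v_s(t)\le v_2\}$ for $s\in A$, and $I_s=\emptyset$ otherwise. Assumption 1 of Lemma 11 holds as before.

The endpoints of $I_s$ are steep or contact points. Where $u_s=F$ in $I_s$, we have $F'\ge\kappa$ or $F'\ge v_1+2\mu$. Both bounds exceed $v^*+\mu$. So Lemma 11 gives $u'_{s^*}(t^*)\ge v^*+\mu$, contradicting $u'_{s^*}(t^*)=v^*$. After decreasing $\varepsilon$, there are no radial points.

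*Step 4: conclusion.* Every regular point is now steep or a contact point. As $v_s\to0$, they cannot all be steep, so we are in the tangent case and $F'<\kappa$ near $0$. There the non-negative function $F-u_s$ has non-positive derivative almost everywhere, and it vanishes at $0$. Hence $u_s=F$ near $0$. ∎

### 3.3 Solving Games with Curve Objectives

*Proof of Theorem 4.* We first decide whether $\Box$ wins in some state, by running two procedures in parallel.

The first procedure considers $N=1,2,\dots$ and all non-empty $W\subseteq S$. It asks whether there is a barrier over $J$ with support $W$ whose functions have at most $N$ pieces, each affine or equal to $f$. Such a family has finitely many real parameters, and Definition 6 is a first-order condition on them. So each question is decidable.

By Proposition 9 and Theorem 12, this procedure succeeds iff $\Box$ wins somewhere. It then returns a non-empty set $W$ of winning states.

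For the second procedure, let $\mathcal X$ be the compact space of 1-Lipschitz continuous families over $J$ with $|g_s|\le3B$. It has one component for each support. Call a family *$\varepsilon$-defective* if some $g_s$ exceeds $f$ by more than $\varepsilon$ at some point, or if it has a cut in which all inequalities involving $g$ hold with slack greater than $\varepsilon$. This is an open condition, and no family within distance $\varepsilon$ of such a family is a barrier.

Let $\mathcal X_N\subseteq\mathcal X$ be the finite set of families whose functions map multiples of $1/N$ to multiples of $1/N$ and are affine in between. Rounding down shows that every member of $\mathcal X$ is within $2/N$ of a member of $\mathcal X_N$. The procedure searches for an $N$ such that all members of $\mathcal X_N$ are $(2/N)$-defective. For each $N$, this is again a first-order question.

If the search succeeds, then $\mathcal X$ contains no barrier, and $\Box$ wins nowhere by Proposition 9(2). Conversely, suppose that she wins nowhere. By Proposition 9(1) and Lemma 8, the sets of $(2/N)$-defective families form an increasing open cover of $\mathcal X$. One of them is all of $\mathcal X$, so the search succeeds.

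Thus exactly one of the procedures halts. If it is the second, we are done. Otherwise, remove all states from which $\Box$ can force a visit to $W$. These states are winning, by prefix independence. The remaining states form a smaller game which only $\Diamond$ can leave, and leaving it makes him lose. Hence a remaining state is winning in the original game iff it is winning in the smaller one, and we continue recursively. ∎

## 4 The Two-Dimensional Objectives

**Theorem 13.** *It is undecidable whether $\Box$ achieves a given two-dimensional sample-variance objective $(\varrho,b,c)$ in a given state of a given game, even when $b=(0,0)$.*

*Proof.* Let $\mathcal M$ be a deterministic two-counter machine started with both counters at zero. Its instructions are increments, conditional decrements that branch on zero, and a halting instruction. Halting is undecidable [11]. We construct a two-dimensional labelled game in which $\Box$ can give both margins a non-negative limit inferior iff $\mathcal M$ does not halt. The theorem then follows from Lemma 2.

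**Labels.** There are four kinds of edges.

- A *work move* $\langle\Delta p,\Delta q,\Delta r\rangle$, where $\Delta p+\Delta q=1$, has label $(3(\Delta p-\Delta q),16)$ in dimension 1 and $(\Delta r,16)$ in dimension 2.
- An edge $\mathit{probe}(i,\theta)$ has label $(\theta,-\theta^2)$ in dimension $i$ and $(0,64)$ in the other.
- An edge $\mathit{refill}(i)$ has label $(0,500)$ in dimension $i$ and $(0,-1)$ in the other.
- Every other edge is *idle*, with label $(0,64)$ in both dimensions.

All labels used below satisfy $|u|\le15$ and $\gamma\ge-64$. An idle edge does not decrease $Q_i(\theta)$ for $|\theta|\le8$.

A play consists of *rounds*. The *registers* $p,q,r$ are the component-wise sums of the work moves of the current round. There have been $p+q$ such moves, and they contribute the following amounts to $Q_i(\theta)$.

| assertion | $p\ge0$ | $p\le0$ | $q\ge0$ | $q\le0$ | $p\ge q$ | $p\le q$ | $r\ge0$ | $r\le0$ |
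|---|---|---|---|---|---|---|---|---|
| $(i,\theta)$ | $(1,2)$ | $(1,-8)$ | $(1,-2)$ | $(1,8)$ | $(1,4)$ | $(1,-4)$ | $(2,4)$ | $(2,-4)$ |
| contribution | $24p$ | $-96p$ | $24q$ | $-96q$ | $24(p-q)$ | $24(q-p)$ | $8r$ | $-8r$ |

Thus an assertion is true iff the corresponding contribution is non-negative.

**Gadgets.** When the play reaches an assertion with pair $(i,\theta)$, Player $\Diamond$ either lets it continue or *challenges*. In a challenge, he repeats $\mathit{probe}(i,\theta)$ as often as he likes. Then $\Box$ repeats $\mathit{refill}(i)$, and afterwards $\mathit{refill}(3-i)$, each as often as she likes. Then a new round begins.

Let $\xi$ be a work move that decreases a register $\rho$ by one. The gadget $\mathit{drain}(\rho,\xi)$ is a cycle of two $\xi$-edges through a state of $\Box$ and a state of $\Diamond$. It is entered at her state. In his state, he may challenge $\rho\ge0$. In her state, she may exit to the assertion $\rho\le0$. The cycle contains no idle edge. A drain is *exact* if she exits with $\rho=0$.

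For $\beta\in\{3,4\}$, the gadget $\mathit{mul}_p(\beta)$ is
$$\mathit{drain}(p,\langle-1,2,\beta-2\rangle)\ \text{ followed by }\ \mathit{drain}(r,\xi_\beta),$$
where $\xi_3=\langle3,-2,-1\rangle$ and $\xi_4=\langle2,-1,-1\rangle$. With exact drains, its effect is
$$(p,q,0)\ \longmapsto\ (0,\ q+2p,\ (\beta-2)p)\ \longmapsto\ (\beta p,q,0).$$
The gadget $\mathit{mul}_q(\beta)$ is obtained by exchanging the roles of $p$ and $q$.

For $X\subseteq\{3,4\}$, the gadget $\mathit{check}(X)$ lets $\Box$ repeat the following as often as she likes: choose $\beta\in X$, perform $\mathit{mul}_q(\beta)$, and pass the assertion $p\ge q$. When she stops, the play passes the assertions $p\ge q$ and $p\le q$ and enters an idle loop forever.

**A round.** First, $\Diamond$ traverses, one or more times, a cycle of two moves $\langle1,0,0\rangle$ and two moves $\langle0,1,0\rangle$. This sets the registers to $(N,N,0)$ for an even $N$ of his choice. Then $\mathcal M$ is simulated from its first instruction. Counter values $c_1,c_2$ are represented by $p/q=3^{c_1}4^{c_2}$. Let $\beta$ be the base of the counter addressed by the current instruction.

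- An increment performs $\mathit{mul}_p(\beta)$.
- At a conditional decrement, $\Box$ announces "zero" or "positive". After "zero", $\Diamond$ may call $\mathit{check}(\{3,4\}\setminus\{\beta\})$. After "positive", $\mathit{mul}_q(\beta)$ is performed and $\Diamond$ may call $\mathit{check}(\{3,4\})$. If he makes no call, the announced branch is followed.
- The halting instruction repeats $\mathit{refill}(1)$ forever, so the second margin tends to $-1$.

**If $\mathcal M$ does not halt, then $\Box$ wins.** She announces truthfully and drains exactly, which is possible because all registers are even at the start of each drain. In a check, she reduces $p/q$ to $1$. Then every assertion is true when it is reached, and the halting instruction is never reached.

We show that both margins are always non-negative. The invariant is that $Q_1,Q_2\ge0$ on $[-8,8]$ at the start of each round. Adding the inequalities at $8$ and $-8$ gives $\Gamma_1,\Gamma_2\ge64n$. Hence $\Gamma_1,\Gamma_2\ge16n$ until a challenge occurs.

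At a challenge with pair $(i,\theta)$ we have $Q_i(\theta)\ge0$, since the earlier rounds, the idle edges and the work moves each contribute a non-negative amount. The probes preserve both $Q_i(\theta)$ and the inequality $\Gamma_{3-i}\ge16n$.

Suppose that $\Diamond$ stops probing when the play has $n$ edges. She then performs each refill $n$ times. We may ignore the idle edges that follow the probes.

- During $\mathit{refill}(i)$, the credit $Q_i(\theta)$ grows and $\Gamma_{3-i}\ge15n$. Afterwards $\Gamma_i\ge436n$.
- During $\mathit{refill}(3-i)$, both $\Gamma_1$ and $\Gamma_2$ stay positive. Afterwards both are at least $435n$.

At the end we have $|U_1|,|U_2|\le15n$ and $3n$ edges. So on $[-8,8]$ both credits are at least $435n-240n-192n\ge0$, and the invariant is restored.

**If $\mathcal M$ halts, then $\Diamond$ wins.** Suppose that it halts after $T$ steps. Put $h=6T+2$ and $\delta=4^{-h}/8$. In each round, $\Diamond$ chooses $N\ge1/\delta$ larger than the length of the play so far, and large enough for (2) below. He calls the check at the first false announcement. He challenges an assertion exactly when it is violated by more than $\delta N$.

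Compare the round with the *ideal* one, in which $\Box$ makes the same announcements and the same choices in the check, but all drains are exact. Suppose that the registers differ from their ideal values by at most $e$ at the start of a drain. Let $\rho$ and $\rho^\circ\ge0$ be the actual and ideal values of the drained register. If the drain is completed without a challenge, its number $j$ of moves satisfies
$$\rho-\delta N\le j\le\max(0,\rho+\delta N+1).$$
So $|j-\rho^\circ|\le e+2\delta N$. A move changes each register by at most $3$, so the new error is at most $4e+6\delta N$. After at most $h$ drains, the error is therefore at most $2\cdot4^h\delta N=N/4$.

Consider the check after a false announcement. A false "zero" leaves a positive exponent that $\Box$ cannot change. A false "positive" leaves a negative exponent that she can only decrease. In both cases the ideal ratio $p/q$ never becomes $1$. Between multiplications, the ideal $p$ and $q$ are multiples of $N$, so they differ by at least $N$. The actual difference has the same sign and absolute value at least $N/2$.

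If she stops the check, one of its two final assertions is therefore challenged. If she continues, the ideal ratio, initially at most $4^T$, falls below $1$ within $2T+1$ iterations, and $p\ge q$ is challenged.

So within $h$ drains the round reaches either the halting instruction, where $\Box$ loses, or a challenge with some pair $(i,\theta)$. When the probing starts, the play has at most $DN$ edges, where $D\ge1$ depends only on $\mathcal M$. The work moves of the round contribute at most $-8\delta N$ to $Q_i(\theta)$. The earlier rounds and the boundedly many idle edges of this round contribute an amount bounded independently of $N$. For large $N$, we thus have
$$Q_i(\theta)\le-\delta N\qquad\text{and}\qquad|U_i-\theta n|\le23DN. \tag{2}$$
Probes change neither of these quantities, and
$$\max_{\theta'}Q_i(\theta')=Q_i(\theta)+(U_i-\theta n)^2/n .$$
Fix an integer $D'\ge2(23D)^2/\delta$. Player $\Diamond$ probes until $n=D'N$. The margin in dimension $i$ is then at most $-\delta/(2D')$, a negative constant that depends only on $\mathcal M$.

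If $\Box$ afterwards stays in a refill loop forever, one margin tends to $-1$. Otherwise a new round begins. If there are infinitely many rounds, some margin is at most $-\delta/(2D')$ infinitely often. In every case she loses. ∎

# Technical Appendix

## A Proofs for Section 3.1

**Proof of Lemma 7.** Suppose that $\tilde g$ leaks at $(x_0,y_0)$ with a line $L$ of slope $m$ and a trap $(R,Z)$. Let $s_0$ be the state in (c). Choose $t_0$ attaining the maximum in $\tilde g_{s_0}(x_0)$, and put
$$x_1=x_0-t_0,\qquad y_1=y_0-\chi(t_0),\qquad L'(x)=L(x+t_0)-\chi(t_0).$$
We have $g_{s_0}(x_1)=y_1$, and $g_s(x)\le\tilde g_s(x+t_0)-\chi(t_0)$ for all $s$ and $x$. So $g$ satisfies (a)–(c) at $(x_1,y_1)$ with the line $L'$.

Moreover, $y_1+\chi(t)\le\tilde g_{s_0}(x_1+t)$ for $t\in T$. By (b), this gives
$$\chi(t)-\chi(t_0)\le m(t-t_0)+o(|t-t_0|).$$
By concavity, the inequality holds on all of $T$ without the error term. Taking $t=0$ gives $\chi(t_0)\ge mt_0$, which means $L'\le L$. Hence $(R,Z)$ is an $L'$-trap, and $g$ leaks. ∎

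**Proof of Lemma 8.** Given a cut, let $\mu=\max_{s\in R}\max_I(g_s-\varphi)$. This maximum is attained at an interior point of $I$, and the tangent of $\varphi+\mu$ there witnesses a leak.

Conversely, let $g$ leak at $(x_0,y_0)$ with $L$ and $(R,Z)$. Put
$$I=[x_0-h,x_0+h],\qquad\varphi(x)=L(x)-\zeta h+2\zeta(x-x_0)^2/h,\qquad\eta=2\zeta h .$$
The tangents in the definition of a cut differ from $L$ by at most $4\zeta$ in slope and by at most $3\zeta h$ in value at $x_0$. For small $\zeta>0$ and all $h\le1$, the pair $(R,Z)$ is therefore a trap for each of them.

Now take $h$ so small that, on $I$, we have $g_s<\varphi$ for $s\in Z$ and $g_s\le L+\zeta h/2$ for $s\in R$. At the endpoints $\varphi=L+\zeta h$, and the maximum in the definition of a cut lies in $[\zeta h,\frac32\zeta h]$. So we have a cut.

Finally, the conditions that a cut imposes on $g$ are strict inequalities on a compact interval. A cut of a limit is thus a cut of all sufficiently close families. ∎

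**Lemma 14.** *Let $A$ and $Z$ be disjoint sets of states, and suppose that there is no $L$-trap $(R,Z)$ with $R\subseteq A$. Then $\Box$ can fix one outgoing edge in each of her states in $A$ so that no remaining edge leads from $A$ to $Z$, and every remaining simple cycle inside $A$ has its centre on or below $L$.*

*Proof.* Give each $s\in A$ the scalar weight $d_s-L(a_s)$. Make all other states absorbing, with weight $1$ in $Z$ and weight $-1$ elsewhere. Let $\Box$ minimise the mean payoff. Both players have memoryless strategies that are optimal in all states [9].

If the set $R$ of states in $A$ with positive value were non-empty, the optimal strategy of $\Diamond$ would make $(R,Z)$ an $L$-trap. So all values in $A$ are at most $0$, and the optimal strategy of $\Box$ has the required properties. ∎

**Proof of Proposition 9(1).** Fix $\eta>0$. For $s\in W$ and $x\in J$, put
$$G_s(x)=\max_{u\in J}\big(g_s(u)-\Lambda(x-u)^2\big).$$
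Choose $\Lambda$ so large that $g_s\le G_s\le g_s+\eta$ and all maximisers satisfy $|u-x|\le\frac14$. The functions $G_s$ are Lipschitz. Define the *excess* at time $n$ by $e_n=y_n-G_{s_n}(x_n)$.

Player $\Box$ plays in blocks. These depend on a small $\delta>0$, a large length $\ell$ and a large threshold $N$, chosen in this order.

*One block.* Suppose that a block starts at time $n$ in a state $s\in W$ with position $(x,y)$. At time $0$ we use the position $(0,0)$. Let $u$ be a maximiser for $G_s(x)$, and put
$$\varphi(t)=G_s(x)+\Lambda(t-x)^2+(t-u)^2 .$$
The tangent $L$ of $\varphi$ at $u$ has slope $m=2\Lambda(u-x)$ and satisfies $L(x)\le G_s(x)$. Define
$$\mu(s')=\max_J(g_{s'}-\varphi),\qquad Z=\{s':\mu(s')<0\},$$
$$A=\{s':\mu(s')\ge0\text{ and }G_{s'}(x)<G_s(x)+\delta\}.$$
Then $s\in A$ and $S\setminus W\subseteq Z$. If $s'\in A$ and $u'$ attains $\mu(s')$, then
$$\mu(s')+(u'-u)^2<\delta. \tag{3}$$
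So for small $\delta$, depending only on $\Lambda$, $\eta$ and $B$, the point $u'$ is interior to $J$, and the tangent of $\varphi+\mu(s')$ at $u'$ is at most $L+\eta$ on $J$.

It follows that there is no $(L+\eta)$-trap $(R,Z)$ with $R\subseteq A$. Otherwise this tangent, taken for a state $s'\in R$ with the largest $\mu(s')$, would witness a leak.

Player $\Box$ follows the edges given by Lemma 14 for $\ell$ steps, or until the play leaves $A$. The play avoids $Z$ and hence stays in $W$. We claim that for $n\ge N$, a block of length $j$ satisfies
$$(n+j)\,e_{n+j}\le n\,e_n+4\eta j. \tag{4}$$
Let $s'$ and $(x',y')$ be the final state and position. Each coordinate of the position has moved by at most $2Bj/(n+j)$.

If $s'\notin A$, then $G_{s'}(x)\ge G_s(x)+\delta$, so $e_{n+j}\le e_n-\delta+O(\ell/n)$. As the excess is bounded, (4) holds for large $n$.

If $s'\in A$, then $j=\ell$. Put $\hat L(t)=G_s(x)+m(t-x)$, so that $\hat L\ge L$. Decomposing the block into simple cycles shows that the sum of $d-\hat L(a)$ over its weights $(a,d)$ is at most $\eta\ell+K$. Here $K$ is independent of $\ell$ and of the block. Therefore
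$$(n+\ell)\big(y'-\hat L(x')\big)\le ne_n+\eta\ell+K.$$
With $u'$ as in (3), we have $g_{s'}(u')\ge G_s(x)+\Lambda(x-u')^2$, and hence
$$G_{s'}(x')\ge G_s(x)+\Lambda(x-u')^2-\Lambda(x'-u')^2\ge\hat L(x')-2\Lambda\sqrt\delta\,|x'-x|-\Lambda(x'-x)^2 .$$
Together, these give
$$(n+\ell)e_{n+\ell}\le ne_n+\eta\ell+K+4B\Lambda\sqrt\delta\,\ell+4B^2\Lambda\ell^2/n .$$
The choice of $\delta$, $\ell$ and $N$ makes each of the last three terms at most $\eta\ell$. This proves (4).

*The whole strategy.* The play is divided into phases, and phase $k$ uses the blocks for $\eta=1/k$, with parameters $\ell_k$ and $N_k$. It ends at the first block boundary after its start at which $e_n\le5/k$ and $n\ge\max(N_{k+1},k\ell_{k+1})$. By (4), such a boundary is reached.

Passing to the next value of $\eta$ raises the excess by at most $1/k$. By (4) again, the excess is at most $6/k$ at all block boundaries of phase $k+1$. Since $G_s\le f+\eta$, we have $y_n-f(x_n)\le7/k$ at these boundaries. Inside the blocks of this phase, the position moves by $O(1/k)$. Hence $\limsup(y_n-f(x_n))\le0$. ∎

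**Proof of Proposition 9(2).** Fix a strategy that wins in some state, and let $\varepsilon>0$. There is a history $h$ consistent with this strategy such that all its proper consistent extensions have positions satisfying $y\le f(x)+\varepsilon$. Otherwise $\Diamond$ could produce infinitely many violations of this inequality.

Let $C_s$ be the set of limits of positions of consistent extensions of $h$ that end in $s$ and whose lengths tend to infinity. These sets are compact subsets of $J^2$, and at least one is non-empty. Put $g_s(x)=\max\{y:(x,y)\in C_s\}$, with $\max\emptyset=-\infty$. Then $g_s\le f+\varepsilon$.

Suppose that $g$ leaks at $z_0=(x_0,y_0)$ with $L$ and $(R,Z)$. The centres of the cycles of the trap are at least some $\gamma>0$ above $L$. By (c), there are consistent extensions of $h$, of lengths $n\to\infty$, that end in $R$ and whose positions tend to $z_0$.

Fix a small $t>0$. Extend each of these histories by letting $\Diamond$ follow the edges of the trap for $\lfloor tn\rfloor$ steps, or until $Z$ is reached. Over $j$ such steps, the sum of $d-L(a)$ is at least $\gamma j-O(1)$. Along a subsequence, the extensions end in a fixed state $s'$, and their positions tend to a point $(x',y')\in C_{s'}$ at distance $O(t)$ from $z_0$.

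By (a), $z_0$ has positive distance from every $C_s$ with $s\in Z$. So for small $t$ we have $s'\in R$, and all $\lfloor tn\rfloor$ steps were taken. This gives
$$y'-L(x')\ge\gamma t/(1+t).$$
But (b) gives $y'-L(x')\le o(t)$, a contradiction for small $t$. Hence $g$ has no leaks.

By Lemma 7 with $\chi(t)=-|t|$, the functions
$$x\longmapsto\max\{y'-|x-x'|:(x',y')\in C_s\}$$
also form a leak-free family. On its support they are 1-Lipschitz, at most $f+\varepsilon$, and bounded by $3B$ in absolute value on $J$. Let $\varepsilon\to0$ along a sequence for which the support is constant and the functions converge locally uniformly. By Lemma 8, the limit is the required barrier. ∎
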